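# Instance Optimal Signal Recovery via Orthogonal Matching Pursuit without a Stopping Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—Basis Pursuit (BP) recovers a compressible signal from noisy random measurements without knowing the sparsity or the noise level. The corresponding guarantees for Orthogonal Matching Pursuit (OMP) require the iterations to be stopped early. We show that early stopping is unnecessary. We study the scheme OMP$_\infty$ of Sahoo and Makur, which iterates until the residue vanishes, with an $N\times d$ Gaussian matrix, $d\ge 2N$, and white Gaussian noise of energy $\nu^2$. For every fixed signal, $O(m\ln\frac dm)$ measurements give an error $O(\sigma_m+\nu)$ with high probability, where $\sigma_m$ is the $\ell_2$ distance to the nearest $m$-sparse signal. When $d/N$ and $N/(m\ln\frac dm)$ tend to infinity, the squared error is at most $(1+o(1))(2\sigma_m^2+\nu^2)$, and both constants are attained. For an $m$-sparse signal, the error is then asymptotically equal to the noise level.**

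## I. Introduction

Compressed sensing (CS) recovers a signal $s\in\mathbb R^d$ from $N<d$ linear measurements. In practice the signal is only approximately sparse, and the measurements are noisy:
$$v=\Phi s+e. \tag{1}$$
In this paper $\Phi$ has i.i.d. $\mathcal N(0,1/N)$ entries. The noise $e$ is independent of $\Phi$ and has i.i.d. $\mathcal N(0,\nu^2/N)$ entries, with $\nu\ge0$. Let $\sigma_m$ be the $\ell_2$ distance from $s$ to the set of $m$-sparse signals. An algorithm is *instance optimal in probability* [2] if, for each fixed $s$, its noise free error is $O(\sigma_m)$ with high probability.

BP minimizes $\|x\|_1$ subject to $\Phi x=v$. Although it has no parameter and fits the noise exactly, it is instance optimal in probability and robust to noise with $N=O(m\ln\frac dm)$ [3], [4].

OMP is the basic greedy alternative. Its analyses stop after $m$ iterations [5], [6], or after a multiple of $m$ [7]–[10]. The following is a version of Zhang's theorem [7].

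**Theorem 1** (Theorem 6.25 of [8]). *Suppose $\big|\|\Phi x\|^2-\|x\|^2\big|\le\frac17\|x\|^2$ for all $13m$-sparse $x$. For every $v$ and every $m$-sparse $x$, the residue of OMP after $12m$ iterations has norm at most $C\|v-\Phi x\|$.*

To remove the need for $m$, Sahoo and Makur [1] proposed OMP$_\infty$, which runs until the residue vanishes. They considered exactly sparse signals and left the noisy case open. With noise, or with a signal of full support, OMP$_\infty$ performs $N$ iterations and inverts a square matrix of adaptively selected atoms. Every iteration rewrites all earlier coefficients, and restricted isometry controls only about the first $N/\ln\frac dN$ iterations. Lower bounds of order $\nu^2$ divided by a power of $\ln d$ are known for the squared error of sparse interpolators [11], [12]. We know of no published upper bound for OMP$_\infty$ in this setting.

The aim of this article is to give OMP$_\infty$ such a guarantee, with no assumption on the signal. Let $\hat s_t$ be the estimate after $t$ iterations. After termination it stays equal to the output $\hat s_\infty$.

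**Theorem 2** (Instance optimality of OMP$_\infty$). *There is an absolute constant $C_0$ for which the following holds. Let $1\le m\le N$, $N\ge C_0m\ln\frac dm$ and $d\ge2N$. Fix any $s\in\mathbb R^d$ and $\nu\ge0$. With probability at least $1-C_0e^{-\sqrt{\ln d}}$,*
$$\|\hat s_t-s\|\le C_0(\sigma_m+\nu)\qquad\text{for all } C_0m\le t\le\infty .$$

**Theorem 3** (Exact constants). *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ for which the following holds. Let $1\le m\le N$, $N\ge C_\epsilon m\ln\frac dm$ and $d\ge C_\epsilon N$. Fix any $s\in\mathbb R^d$ and $\nu\ge0$. With probability at least $1-C_\epsilon e^{-\sqrt{\ln d}}$,*
$$\|\hat s_t-s\|^2\le(1+\epsilon)(2\sigma_m^2+\nu^2)\qquad\text{for all } C_\epsilon m\le t\le\infty .$$
*If moreover $\sigma_m^2-\sigma_N^2\le(\sigma_m^2+\nu^2)/C_\epsilon$, then with the same probability*
$$\|\hat s_\infty-s\|^2\ge(1-\epsilon)(2\sigma_m^2+\nu^2).$$

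The last condition holds for every $m$-sparse signal, and for the constant signal. Hence, in this limit, the noise gain of OMP$_\infty$ is exactly $1$ and its instance optimality constant is exactly $\sqrt2$.

The proofs do not use the analysis in [1]. We borrow the Brownian description of the correlations from Fletcher and Rangan [6], Gaussian conditioning as used in [15], and a version of Gluskin's bound for Gaussian polytopes [16]. Adaptively selected Gaussian vectors also arise in the study of partial pivoting [17].

*Outline of the paper:* Section II derives a recursion for the error. Section III describes the measurement matrix along the run. Section IV proves the theorems, and Section V discusses them. The routine probability estimates are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf 1_j$ is a coordinate vector. Index sets used as subscripts denote restrictions. $C$ and $c$ are positive absolute constants that may change from line to line. We may assume that $d$ is large.

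## II. OMP$_\infty$ for Noisy CS Recovery

**Algorithm 1** (OMP$_\infty$ [1]). *Start with $\hat s_0=0$ and $\Lambda_0=\emptyset$. For $t=1,2,\dots$, while $v\ne\Phi\hat s_{t-1}$:*

1. *choose the atom $\lambda_t=\arg\max_j|\langle\varphi_j,v-\Phi\hat s_{t-1}\rangle|$, where $\varphi_j$ is column $j$ of $\Phi$;*
2. *set $\Lambda_t=\Lambda_{t-1}\cup\{\lambda_t\}$;*
3. *let $\hat s_t$ minimize $\|v-\Phi x\|$ among the vectors supported on $\Lambda_t$.*

Almost surely there are no ties, and a run that terminates before step $N$ returns $s$. Up to termination, the noise free estimates are the limits of the noisy ones as $\nu\downarrow0$. By Fatou's lemma it suffices to treat $\nu>0$. The run then has exactly $N$ steps.

We regard the noise as an atom that cannot be selected. Put $a_0=\sqrt Ne/\nu$, $a_j=\sqrt N\varphi_j$ and $A=[a_0,\dots,a_d]$, and append the entry $s_0=\nu$ to $s$. Then $A$ is standard Gaussian and $\sqrt Nv=As$. From now on, $\|s-\hat s_t\|^2$ exceeds the squared error by $\nu^2$. Write $\eta^2=\sigma_m^2+\nu^2$.

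Let $x^t$ denote $x$ with its entries on $\Lambda_t$ set to zero. Let $P_t$ be the projection orthogonal to the first $t$ selected atoms. Define
$$S_t=\|s^t\|,\qquad r_t=P_tAs^t,\qquad \rho_t=\|r_t\|,\qquad u_t=r_t/\rho_t\quad(t<N),$$
$$R_t=\|P_{t-1}a_{\lambda_t}\|,\qquad q_t=\frac{P_{t-1}a_{\lambda_t}}{R_t},\qquad z_t=\langle u_{t-1},a_{\lambda_t}\rangle,\qquad\theta_t=\frac{z_t}{R_t}. \tag{2}$$
Thus $\rho_t^2=(1-\theta_t^2)\rho_{t-1}^2$. We call $\tau_t=\ln(\rho_0^2/\rho_t^2)$ the *clock*.

Let $\Pi_t$ be the projection onto $F_t=\{x:x_{\Lambda_t}=0,\ x\perp s\}$. The orthogonal complement of $F_t$ in $F_{t-1}$ is spanned by the unit vector
$$f_t=\frac{S_t}{S_{t-1}}\mathbf 1_{\lambda_t}-\frac{s_{\lambda_t}}{S_{t-1}S_t}s^t,\qquad\text{and}\qquad \mathbf 1_{\lambda_t}=\frac{S_t}{S_{t-1}}f_t+\frac{s_{\lambda_t}}{S_{t-1}^2}s^{t-1}. \tag{3}$$
In particular, the $f_t$ are orthonormal. Put
$$\kappa_t=\frac{S_t}{S_{t-1}R_t},\qquad\mu_t=\frac{s_{\lambda_t}\rho_{t-1}}{S_{t-1}^2R_t}.$$
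The *interference matrix* has entries $\Xi_{tl}=\langle q_t,Af_l\rangle$ for $t<l$, and $\Xi_{tl}=0$ otherwise.

**Proposition 1.** *Fix $t_*\le N$ and let $h=s-\hat s_{t_*}$. For $t\le t_*$,*
$$h^t=\alpha_ts^t+\sum_{l>t}\xi_lf_l, \tag{4}$$
*where $\alpha_{t_*}=1$ and $\xi_l=0$ for $l>t_*$. With $\gamma_t=(\Xi\xi)_t/\rho_{t-1}$, the coefficients satisfy*
$$\xi_t=-\kappa_t\rho_{t-1}(\alpha_t\theta_t+\gamma_t),\qquad\alpha_{t-1}=(1-\mu_t\theta_t)\alpha_t-\mu_t\gamma_t. \tag{5}$$
*Moreover, at every step,*
$$\theta_t-\mu_t=\kappa_t\langle u_{t-1},Af_t\rangle. \tag{6}$$

*Proof.* Equation (4) holds at $t_*$. If it holds at $t$, then $h^{t-1}=\alpha_ts^{t-1}+\sum_{l>t}\xi_lf_l+x\mathbf 1_{\lambda_t}$ for some scalar $x$. Since $\langle q_t,Ah^{t-1}\rangle=\langle q_t,r_{t_*}\rangle=0$, we get $xR_t=-\rho_{t-1}(\alpha_t\theta_t+\gamma_t)$. Substituting the second identity in (3) gives (5), and (4) at $t-1$. Applying $u_{t-1}^TA$ to that identity gives (6). □

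## III. Gaussian Measurements along the Run

Let $w_0=u_0,w_1,\dots,w_{N-1}$ be the Gram–Schmidt basis of $As,a_{\lambda_1},a_{\lambda_2},\dots$, and let $V_t=\operatorname{span}(w_0,\dots,w_t)$. Let $\chi_t$ be the distance from $Af_t$ to $V_{t-1}$. Then $R_t^2=z_t^2+(S_t\chi_t/S_{t-1})^2$, and
$$q_t=\theta_tu_{t-1}+\sqrt{1-\theta_t^2}\,w_t,\qquad u_t=\sqrt{1-\theta_t^2}\,u_{t-1}-\theta_tw_t. \tag{7}$$

**Proposition 2.** *On an enlarged probability space there are a filtration $(\mathcal F_t)$ and adapted vectors $g_0,\dots,g_{N-1}\in\mathbb R^{d+1}$ with the following properties.*

1. *$\mathcal F_t$ determines $As$, the first $t$ selected atoms, the projection of $A$ onto $V_t$, and hence $\lambda_{t+1}$. Given $\mathcal F_t$, the projection of $A$ onto $V_t^\perp$ is a standard Gaussian map on $F_t$ and vanishes on $F_t^\perp$.*
2. *Given $\mathcal F_{t-1}$, $\chi_t^2$ is chi-square with $N-t$ degrees of freedom. Given also $a_{\lambda_t}$, the vector $g_t$ is standard Gaussian. So is $g_0$.*
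3. *The matrix $G=\sum_tw_tg_t^T$ satisfies*
$$\langle p,Ax\rangle=\langle p,Gx\rangle\qquad\text{for } p\in V_t,\ x\in F_t. \tag{8}$$

*Proof.* The restriction of $A$ to $s^\perp$ is independent of $As$. Reveal $As$, and then the row $w_0^TA$. At step $t$, the vector $f_t\in F_{t-1}$ is already known. Reveal its image under the remaining Gaussian map. This image is $\chi_tw_t$, and it is independent of the restriction of the map to $F_t$. Next reveal the row $w_t^TA$ on $F_t$, which is independent of the remaining rows. Each revealed row is completed to $g_t$ by an independent standard Gaussian vector in $F_t^\perp$. Since the $F_t$ decrease, (8) follows. □

Put $Z(t)=G^Tu_t$, $g_N=0$, $w_N=0$, and
$$n_t=N-t+\lceil\ln d\rceil,\qquad L_t=\ln(d/n_t).$$
Note that $L_t\le n_t$. The hypotheses of both theorems imply $N\ge C\ln d$.

**Proposition 3.** *With probability at least $1-Ce^{-\sqrt{\ln d}}$, the following properties hold for all $t$.*

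- *(P$_1$) Correlation: $|z_t|\ge\sqrt{2L_t}-C$.*
- *(P$_2$) Progress: $\theta_t^2\ge cL_t/n_t$ and $\kappa_t^2\le C/n_t$.*
- *(P$_3$) Bounded norm: $\|P_tAx\|+\|P_tGx\|\le C\sqrt{n_tL_t}\,\|x\|$ whenever $x$ is a linear combination of $s^t$ and at most $n_t$ vectors $\mathbf 1_j$, $j\notin\Lambda_t$.*

The proof is in Appendix A.

## IV. Analysis of OMP$_\infty$

### A. Approach to the proof

Fix a time $t_0$ with $L_{t_0}\ge L_*$, where the absolute constant $L_*$ is chosen last. Divide the later steps into consecutive *cells* $Q_1,Q_2,\dots$. A cell ends as soon as the clock has advanced by at least $1$. If a cell $Q$ consists of the steps following time $a$, then $\rho_{t-1}\ge e^{-1/2}\rho_a$ on $Q$, and
$$1-e^{-1}\le\|\theta_Q\|^2\le2,\qquad |Q|\le Cn_a/L_a.$$

We first show that $\gamma$ is small on every cell, because a selected atom is atypical essentially only in the direction of the residue. This is not sufficient, since the small terms $\mu_t\gamma_t$ in (5) could accumulate over the cells. We therefore also show that their sum is dominated by the contraction $1-\mu_t\theta_t$. For this we translate the future atoms in a way that leaves the run unchanged.

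### B. Heavy and light selections

Call step $t$ *heavy* if $s_{\lambda_t}$ is among the $\lceil n_tL_t^{100}\rceil$ largest entries, in magnitude, of $s$ on $\{1,\dots,d\}\setminus\Lambda_{t-1}$. Ties are broken by index. Otherwise the step is *light*.

For an *anchor* time $a\ge t_0$, write $n=n_a$, $L=L_a$, and
$$M=nL^{100},\qquad\Gamma=\sqrt L+nL^{-40},\qquad K=\lceil C_1n\ln L/L\rceil .$$
The *window* is $\mathcal W=[a-K,a+K]\cap[0,N]$, and the *base time* is $i=\max(a-2K,-1)$. Time $-1$ means that nothing has been revealed or selected. Between $i$ and $a+K$ we have $n_t/n=1+O(\ln L/L)$. By (P$_2$) we can fix $C_1$ so that any $K/2$ consecutive steps there multiply $\rho$ by at most $L^{-200}$. A step $t$ is *in the window* if $t-1,t\in\mathcal W$. Let $H$ be the set of atoms selected by heavy steps in $(i,a+K]$.

Rank the indices in $\{1,\dots,d\}\setminus\Lambda_i$ by decreasing $|s_j|$. At most $2n$ of them are ever selected. Hence $H$ lies in the *pool* of the first $3M$ ranks, and the light selections in $(i,a+K]$ have rank above $M/2$. The *reservoir* $\mathcal R$ consists of the ranks in $(M/4,M/2]$. Every $j$ of rank above $M/4$ satisfies
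$$|s_j|\le\frac{3S_N}{\sqrt M},\qquad|\langle u_t,a_j\rangle-Z_j(t)|\le1\quad(t\in\mathcal W,\ j\notin\Lambda_t). \tag{9}$$
For the second bound, apply (8) to $\mathbf 1_j-s_js^t/S_t^2$ and use (P$_3$).

For a light step $l$, put $\tilde f_l=\mathbf 1_{\lambda_l}$. For a heavy step, define $\tilde f_l$ by (3), with the entries removed by light steps after time $i$ restored in the vector $s^l$. It then lies in $\operatorname{span}\{s^i,\mathbf 1_j:j\in H\}$. From (9) and the telescoping bound $\sum_{l\le t}s_{\lambda_l}^2/(S_{l-1}S_l)^2\le S_t^{-2}$, summing over the steps in the window gives
$$\sum_l\|f_l-\tilde f_l\|^2\le CL^{-100}. \tag{10}$$

Finally, define
$$\operatorname{osc}_{t,\delta}(x)=\max\Big\{\big|\big\langle\tfrac{\rho_t}{\rho_{t'}}Z(t')-Z(t),x\big\rangle\big|:\ \tau_t\le\tau_{t'}\le\tau_t+\delta\Big\}.$$

**Lemma 1.** *With probability at least $1-Ce^{-\sqrt{\ln d}}$, the following statements hold for every anchor. Let $J_1$ be a subset of the pool and $J_2$ any set of indices outside $\Lambda_i$, both of size at most $n/2$. Put $E=\operatorname{span}\{s^i,\mathbf 1_j:j\in J_1\cup J_2\}$ and $\mathcal C=|J_1|\ln L+|J_2|L+\Gamma$.*

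*(a) $\langle Z(t),x\rangle^2\le C\mathcal C\|x\|^2$ for $t\in\mathcal W$ and $x\in E$.*

*(b) $\sum_{t\in I}\langle g_t,\Pi_tx\rangle^2\le C(|I|\ln L+\mathcal C)\|x\|^2$ for $I\subset\mathcal W$ and $x\in E$.*

*(c) $\sum_x\operatorname{osc}_{t,\delta}(x)^2\le C\delta\,\mathcal C$ for $t\in\mathcal W$ and $1/L\le\delta\le1$, where $x$ runs through an orthonormal basis of $E$ containing the vectors $\mathbf 1_j$.*

*(d) If $t,t+k\in\mathcal W$, $|J_2|\le k$, and $p,p'$ are orthonormal in $\operatorname{span}(u_t,w_{t+1},\dots,w_{t+k})$, then*
$$\|G_{J_2}^Tp\|^2+\|G_{J_2}^Tp'\|^2\le2|J_2|L+C\big(|J_2|L^{3/4}+kL^{1/4}+\Gamma\big).$$

*(e) If $s_{\min}=\min_{j\in\mathcal R}|s_j|>0$, then $\big\|P_t\sum_{j\in\mathcal R}(s_{\min}/s_j)a_j\big\|\le CML^{-50}$ for $t\in\mathcal W$.*

The proof is in Appendix B. From here on we work on the events of Proposition 3 and Lemma 1.

### C. Size of the interference

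**Lemma 2.** *Let $I$ and $B$ be sets of steps in the window.*

*(i) Suppose $\|\theta_I\|^2\le2$. If all steps of $B$ are heavy, then $\|\Xi_{I,B}\|^2\le C((|I|+|H|)\ln L+\Gamma)$. If all are light, then $\|\Xi_{I,B}\|^2\le C(|I|\ln L+|B|L+\Gamma)$.*

*(ii) Suppose $B$ consists of light steps of one cell, $I$ precedes $B$, and both lie among $k$ consecutive steps. Then $\|\Xi_{I,B}\|^2\le C(kL^{3/4}+nL^{-39})$.*

*(iii) If $B$ consists of light steps of one cell, then $\|\mu_B\|^2\le L^{-98}$ and $\|\theta_B\|^2\le C(|B|L+\Gamma)/n$. If it consists of heavy steps of one cell, then $\|\theta_B-\mu_B\|^2\le C(|H|\sqrt L/n+L^{-40})$.*

*Proof.* (i) For $x=\sum_{l\in B}y_lf_l$, equations (7) and (8) give
$$(\Xi y)_t=\sqrt{1-\theta_t^2}\,\langle g_t,\Pi_tx\rangle+\theta_t\langle Z(t-1),\Pi_tx\rangle .$$
Use Lemma 1(a), (b) with $J_1=H$ in the heavy case, and with $J_2$ the atoms of $B$ in the light case. By (10), both $x$ and $\Pi_tx$ differ from vectors of $E$ by remainders of norm at most $CL^{-50}\|x\|$. For the remainders use (a), (b) again, with $J_2$ consisting of all atoms selected in $(i,a+K]$. They contribute $O(\Gamma)$.

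(ii) Split $B$ into at most $2\sqrt L$ nonempty groups, on each of which $\tau_{l-1}$ varies by at most $L^{-1/2}$. Let $J$ be the atoms of a group and $t+1$ its first step. By (P$_1$), (9) and Lemma 1(c),
$$\|G_J^Tu_t\|\ge\sqrt{|J|}\,(\sqrt{2L}-C)-CL^{-1/4}\sqrt{|J|L+\Gamma}.$$
Hence $\|G_J^Tu_t\|^2\ge2|J|L-C(|J|L^{3/4}+\Gamma)$. A unit vector $p\in\operatorname{span}(q_I)$ is orthogonal to $u_t$. Subtracting from Lemma 1(d) leaves
$$\|G_J^Tp\|^2\le C(|J|L^{3/4}+kL^{1/4}+nL^{-40}).$$
Sum over the groups. By (10) and (P$_3$), replacing $\mathbf 1_{\lambda_l}$ by $f_l$ costs at most $CnL^{-99}$, and (8) then gives the claim.

(iii) At a light step, $R_l\ge c\sqrt n$ by (P$_2$) and (9), and $\rho_{l-1}/S_{l-1}\le C\sqrt{nL}$ by (P$_3$). Thus $\mu_l^2\le CL/M$. Also, $\sum_Bz_l^2\le C(|B|L+\Gamma)$ by (9) and Lemma 1(a), (c). This proves the claims for light steps.

For heavy steps, let $\check s$ be $s^i$ with its entries on $H$ set to zero. Let $Z_j^*$ and $Z_\circ^*$ be the maxima of $|Z_j(l-1)|$ and $|\langle Z(l-1),\check s\rangle|/\|\check s\|$ over the steps $l$ of the cell. By Lemma 1(a), (c),
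$$(Z_\circ^*)^2+\|Z_H^*\|^2\le C(|H|\ln L+\Gamma).$$
Moreover,
$$|\langle Z(l-1),\tilde f_l\rangle|\le Z^*_{\lambda_l}+\frac{|s_{\lambda_l}|}{S_{l-1}S_l}\sum_{j\in H\setminus\Lambda_l}|s_j|Z_j^*+\frac{|s_{\lambda_l}|\,\|\check s\|}{S_{l-1}S_l}Z_\circ^* .$$
Bessel's inequality for the $f_l$, applied to $\sum_{j\in H}\operatorname{sign}(s_j)Z_j^*\mathbf 1_j$, bounds the $\ell_2$ norm of the middle terms by $2\|Z_H^*\|$. The last terms have norm at most $2Z_\circ^*$, by telescoping and because $\|\check s\|\le2S_l$ in the window. With (6), (8), (10) and (P$_3$), we obtain $\|\theta_B-\mu_B\|^2\le C(|H|\ln L+\Gamma)/n$. The claim follows, since $|H|\ge1$ when $B\neq\emptyset$. □

Now let $Q_k$ start at time $a_k$, and use the anchor $a=a_k$. Define
$$X_k=\frac{\sqrt{n_{a_k}}\,\|\xi_{Q_k}\|}{\rho_{a_k}},\qquad Y_k=\sum_{k'\ge k}\Big(\frac{\rho_{a_{k'}}}{\rho_{a_k}}\Big)^{1/2}X_{k'}.$$
Then $Y_k\le X_k+e^{-1/4}Y_{k+1}$. By (P$_2$), $\sqrt{n/n_t}\le(\rho_a/\rho_t)^{1/4}$ for $t\ge a$. Therefore
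$$\sum_{k'\ge k}\sqrt n\,\|\xi_{Q_{k'}}\|/\rho_a\le Y_k, \tag{11}$$
and the cells that do not lie in the window contribute at most $L^{-50}Y_k$ to this sum.

For those distant cells, $\|\Xi_{Q_k,Q_{k'}}\|\le C\sqrt{nL}$ by (P$_3$). For the cells in the window, $\|\Xi_{Q_k,Q_{k'}}\|\le\sqrt nL^{-1/9}$. This is immediate from Lemma 2(i), (ii), except for the light columns when $k'=k$. In that case, halve $Q_k$ repeatedly down to intervals of length at most $\max(1,n/L^2)$. There are $O(\ln L)$ levels. The off-diagonal rectangles of one level have disjoint rows and columns, and (ii) bounds each of them. The remaining diagonal blocks either vanish or are bounded by (i). Consequently,
$$\|\gamma_{Q_k}\|\le CL^{-1/9}Y_k. \tag{12}$$

Let $\Theta_k$ be the sum of $\theta_t^2$ over the heavy steps of $Q_k$. Put
$$\Psi_k=\Theta_k+\Theta_{k+1}+|H|L/n,\qquad\varepsilon_k=L^{-1/10}\Psi_k+L^{-3},$$
with an extra $1$ added to $\Psi_1$. Always $\Psi_k\le C\ln L$. At a heavy step we use $|1-\mu_t\theta_t|\le1-\theta_t^2/2+(\theta_t-\mu_t)^2/2$. Lemma 2(iii) then gives
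$$\prod_{t\in Q_k}|1-\mu_t\theta_t|\le e^{-\Theta_k/2+\varepsilon_k}, \tag{13}$$
and every partial product is at most $e^{\varepsilon_k}$. Define
$$\zeta_t=\mu_t\prod_{a<t'<t}(1-\mu_{t'}\theta_{t'}),\qquad t\in Q_k.$$
The light part of $\zeta$ has norm at most $2L^{-49}$. Its heavy part has norm at most $C\min(1,\sqrt{\Psi_k}+L^{-20})$.

### D. Direction of the interference

Let $\delta_0$ be a small absolute constant. Take times $t_1<t_2<t_3<t_4$ in $\mathcal W$ with $(t_2,t_3]\subset Q_k$ and $\tau_{t_4}-\tau_{t_1+1}\le\delta_0$. Let $I$ be the heavy steps in $(t_2,t_3]$. Let $B$ be the light steps of an interval that follows $t_4$ in the window. Define
$$\omega=\sum_{t\in I}\frac{\zeta_tq_t}{\rho_{t-1}},\qquad\Sigma=\sum_{t\in I}|\zeta_t\theta_t|,\qquad p_-=\frac{r_{t_1}-r_{t_2}}{\rho_{t_1}^2-\rho_{t_2}^2},\qquad p_+=\frac{r_{t_3}-r_{t_4}}{\rho_{t_3}^2-\rho_{t_4}^2}.$$

**Lemma 3.** *With probability at least $1-Ce^{-\sqrt{\ln d}}$, for all such choices and all $t_*$,*
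$$\Big|\Big\langle\omega,A\sum_{l\in B}\xi_lf_l\Big\rangle\Big|\le C\|\xi_B\|\Big[\Sigma\,(\|p_-\|+\|p_+\|)\big(\|\Xi_{(t_1,t_4],B}\|+\sqrt\Gamma\big)+\|\omega\|\sqrt{|I|\ln L+\Gamma}\Big].$$

*Proof.* Put $\omega'=\omega-(\sum_I\zeta_t\theta_t)p_-$ and $\psi=\Sigma\,(p_+-p_-)$. As $t$ increases, $\langle p_\pm,r_t\rangle$ decreases from $1$ to $0$ across the interval that defines $p_\pm$. Also, $\langle\omega,r_t\rangle=\sum_{t'\in I,\,t'>t}\zeta_{t'}\theta_{t'}$. Hence
$$|\langle\omega',r_t\rangle|\le\langle\psi,r_t\rangle\quad\text{for all }t, \tag{14}$$
and both sides vanish unless $t_1<t<t_4$. Let $\Omega=2(\|\omega'\|+\|\psi\|)\|\xi_B\|$, which we may assume positive.

*Step 1: the translation.* Fix a sign $\pm$ and a set $\mathcal E$ of at most $C_2\Gamma/L$ indices. Let $B'=\{l\in B:\lambda_l\notin\mathcal E\}$ and $\mathcal R'=\mathcal R\setminus(\mathcal E\cup\Lambda_{t_4})$. Define a matrix $D$ with columns
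$$D_{\lambda_l}=\pm\xi_l\omega'-|\xi_l|\,\varsigma_l\,\psi,\qquad\varsigma_l=\operatorname{sign}\langle u_{t_4},a_{\lambda_l}\rangle\qquad(l\in B'),$$
$$D_j=-\frac1{|\mathcal R'|\,s_j}\sum_{l\in B'}s_{\lambda_l}D_{\lambda_l}\qquad(j\in\mathcal R').$$
All other columns are zero. Note that $|s_{\lambda_l}|\le s_{\min}$ for $l\in B$. If $s_{\min}=0$, the reservoir columns are set to zero. In all cases $Ds=0$ and $\|D\|_F\le\Omega$. Put $\hat D=\sqrt\Gamma D/\Omega$.

*Step 2: change of measure.* Let $\mathcal A$ be the event that $A$ and $A+\hat D$ produce the same first $t_4$ selections. Fix an ordered list $\lambda$ of $t_4$ indices. Condition on $As$, on $A_\lambda$, and on the projection of $A$ orthogonal to $\operatorname{span}A_\lambda$. The remaining part of $A$ is a standard Gaussian map from $\{x:x_\lambda=0,\ x\perp s\}$ to $\operatorname{span}A_\lambda$.

If the run begins with $\lambda$, the conditioning determines all selections and residues, and all $\xi_l$ with $l>t_4$. It therefore determines $\hat D$, which lies in the same space of maps. By the Gaussian shift formula, the conditional expectation of
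$$\exp\big(-\langle A,\hat D\rangle-\tfrac12\|\hat D\|_F^2\big)$$
over $\mathcal A\cap\{\text{the run begins with }\lambda\}$ is at most the conditional probability that the run begins with $\lambda$. Averaging and summing over $\lambda$ gives
$$\mathbb P\big(\mathcal A,\ \langle A,\hat D\rangle<-C'\Gamma\big)\le e^{-(C'-1/2)\Gamma}.$$
For each anchor there are at most $e^{C\Gamma}$ choices of the times, the sign and $\mathcal E$, by (19). A union bound as in Appendix B shows that, simultaneously for all of them,
$$\mathcal A\quad\Longrightarrow\quad\langle A,D\rangle\ge-C\sqrt\Gamma\,\Omega. \tag{15}$$

*Step 3: choice of $\mathcal E$.* Let $\mathcal E$ consist of the following indices:

- those $j\in\mathcal R\cup\{\lambda_l:l\in B\}$ with $\operatorname{osc}_{t_1+1,\delta_0}(\mathbf 1_j)>\sqrt L/20$;
- those $j\in\mathcal R$ with $|Z_j(t_1+1)|>\sqrt L/20$;
- those $\lambda_l$, $l\in B$, with $|\xi_l|\sqrt\Gamma>\|\xi_B\|\sqrt L/10$.

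By Lemma 1(c), a set $J$ of the first kind with $|J|\le n/2$ satisfies $|J|L/400\le C\delta_0(|J|L+\Gamma)$. For small $\delta_0$ there are therefore $O(\Gamma/L)$ such indices. Lemma 1(a) gives the same count for the second kind, and it is evident for the third. This fixes $\delta_0$ and $C_2$.

We claim that $\mathcal A$ holds for both signs. Only the correlations at times $t_1<t<t_4$ change. For $l\in B'$, (14) gives
$$-\sqrt L/20\le\varsigma_l\langle u_t,\hat D_{\lambda_l}\rangle\le0.$$
The oscillation bound and (9) give $\varsigma_l\langle u_t,a_{\lambda_l}\rangle\ge-\sqrt L/10-3$. By (P$_1$), the translated correlation remains strictly between $\pm|z_{t+1}|$. For $j\in\mathcal R'$ we have $|\langle u_t,a_j\rangle|\le\sqrt L/10+1$ and $\|\hat D_j\|\le\sqrt{n\Gamma}/|\mathcal R'|\le1$. So no selection changes.

*Step 4: conclusion.* By Lemma 1(e) and (P$_3$), the reservoir contributes at most $C(\sqrt n\,\Omega/M)\,ML^{-50}\le\sqrt\Gamma\,\Omega$ to $|\langle A,D\rangle|$. Using (15) for both signs,
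$$\Big|\Big\langle\omega',\sum_{B'}\xi_la_{\lambda_l}\Big\rangle\Big|\le\Big|\Big\langle\psi,\sum_{B'}\varsigma_l|\xi_l|a_{\lambda_l}\Big\rangle\Big|+C\sqrt\Gamma\,\Omega.$$
By (10) and (P$_3$), we may replace $a_{\lambda_l}$ by $Af_l$ within this error. The pairings with $p_\pm$ are then bounded by $\|p_\pm\|\,\|\Xi_{(t_1,t_4],B}\|\,\|\xi_B\|$. By Lemma 2(i), the steps in $B\setminus B'$ contribute at most $C\|\omega\|\sqrt{|I|\ln L+\Gamma}\,\|\xi_B\|$. □

**Lemma 4.** *If $Q_k$ ends before $t_*$, then $\big|\sum_{t\in Q_k}\zeta_t\gamma_t\big|\le\varepsilon_kY_k$.*

*Proof.* Let $c_0$ be a small constant depending on $\delta_0$. If $\Psi_k\ge c_0$, the claim follows from (12). The light steps $t$ always contribute at most $L^{-49}Y_k$. So suppose that $\Psi_k<c_0$ and that $Q_k$ has a heavy step, and let $\zeta$ now denote its heavy part.

Then $k\ge2$ and $L/n<c_0$. By Lemma 2(iii), every step of $Q_k\cup Q_{k+1}$ advances the clock by at most $\delta_0/100$. In particular $Q_{k+1}$ exists, because $\theta_N^2=1$. By the bound on $\|\zeta\|$, it suffices to bound the sum by
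$$C\|\zeta\|\big(L^{-1/9}\ln L\,\sqrt{\Psi_k}+L^{-2}\big)Y_k. \tag{16}$$

Expand $\gamma_t$ over the columns $l$ of $\Xi$. The cells not in the window satisfy (16), as in the proof of (12). So do the heavy columns, by Lemma 2(i) and the bound $|H|\ln L+\Gamma\le Cn(L^{-1/2}\Psi_k+L^{-40})$. Only the light columns in the window remain.

Choose $\Delta_0\in[L^{-5},2L^{-5})$ so that $\delta_0/(10\Delta_0)$ is a power of two. For $b\in\Delta_0\mathbb Z$, let $I_b$ be the heavy steps of $Q_k$ with $b-\Delta_0\le\tau_t<b$. At most $CL^5$ of these sets are nonempty.

*Near columns.* These are the $l$ with $b-\Delta_0\le\tau_{l-1}<b+\Delta_0$. Each occurs for at most two values of $b$. If $n>L^5$, each block has at most $CnL^{-6}+1$ rows and columns, and so has norm at most $C\sqrt nL^{-2}$ by Lemma 2(i). If $n\le L^5$, each block is at most one entry $\Xi_{t,t+1}$. By Lemma 2(ii), its square is at most $CL^{3/4}\le CnL^{-1/4}\Psi_k$. In both cases the Cauchy–Schwarz inequality over $b$ gives (16).

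*Other columns.* For $\Delta=\Delta_0,2\Delta_0,\dots,\delta_0/10$, let $B$ be the light steps of one cell with $\Delta\le\tau_{l-1}-b<2\Delta$. For the largest $\Delta$, omit the upper limit. Suppose $I_b$ and $B$ are nonempty. Let $t_2+1$ and $t_3$ be the first and last steps of $I_b$. Let $t_1$ be the last time with $\tau_{t_1}\le\tau_{t_2}-\Delta$, and let $t_4$ be the first time with $\tau_{t_4}\ge b+\Delta$.

We have $\tau_{t_4}<b+2\Delta$, either because $B$ is nonempty or, for the largest $\Delta$, because the steps are small. So Lemma 3 applies, and (P$_2$) gives $\Delta\ge cL/n$. There are at most $C\Delta n\ln L/L$ steps from $t_1$ to the end of $B$. Using Lemma 2(ii),
$$\|\Xi_{(t_1,t_4],B}\|+\sqrt\Gamma\le C\sqrt{\Delta n}\,L^{-1/9},\qquad\|p_\pm\|\le\frac C{\rho_a\sqrt\Delta}.$$
Also $\Sigma\le\|\zeta_{I_b}\|\|\theta_{I_b}\|$ and $\|\theta_{I_b}\|^2\ge c|I_b|L/n$. Thus the block contributes at most
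$$C\,\frac{\sqrt n\,\|\xi_B\|}{\rho_a}\,\|\zeta_{I_b}\|\big(L^{-1/9}\|\theta_{I_b}\|+L^{-20}\big).$$
Sum over the cells by (11), over the $O(\ln L)$ values of $\Delta$, and over $b$ by Cauchy–Schwarz. This gives (16). □

### E. Solving the recursion

**Proposition 4.** *For all $t_0\le t\le t_*\le N$ we have $|\alpha_t|\le1+CL_{t_0}^{-1/11}$. For all $k$ we have $Y_k\le C$.*

*Proof.* Let $\bar\alpha_k=|\alpha_{a_k}|$. Let $Q_{k_*}$ contain $t_*$, and set $\bar\alpha_{k_*+1}=1$ and $Y_{k_*+1}=0$. By (5), (12) and the bound on partial products, throughout $Q_k$ and at its start,
$$|\alpha_t|\le e^{\varepsilon_k}\bar\alpha_{k+1}+CL^{-1/9}Y_k. \tag{17}$$
Hence $X_k\le C\bar\alpha_{k+1}+CL^{-1/9}Y_k$. Since $e^{-1/4}<0.78$,
$$Y_k\le C_3\bar\alpha_{k+1}+0.8\,Y_{k+1}.$$
For $k<k_*$, equation (13) and Lemma 4 give
$$\bar\alpha_k\le e^{-\Theta_k/2+\varepsilon_k}\bar\alpha_{k+1}+\varepsilon_kY_k.$$
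Put $C_4=1+20C_3$, and define
$$W_{k_*}=1+CL_{t_0}^{-1/11},\qquad W_k=W_{k+1}\exp(C_4\varepsilon_k-\Theta_k/20).$$
Since $\Theta_k\le2$, we have $0.9\,W_{k+1}\le W_k$. Backward induction gives $\bar\alpha_k\le W_k$ and $Y_k\le10C_3W_k$.

It remains to bound $\sum(C_4\varepsilon_k-\Theta_k/20)$ over a range of consecutive cells. If $\Theta_k\ge1/10$, then $C_4\varepsilon_k\le\Theta_k/100$. Call the other cells *long*. Their light steps have $\sum\theta_t^2\ge1/2$, so by Lemma 2(iii) each has at least $cn/L$ steps. Thus the terms $L^{-3}$ of the long cells sum to at most
$$C\sum_{t>t_0}\frac1{n_tL_t^2}\le\frac C{L_{t_0}}.$$
A heavy step $t$ is counted in $\Psi_k$ for $O(\ln L)$ long cells. Each time, it contributes at most $CL^{-1/10}\theta_t^2$ to $\varepsilon_k$. If the step belongs to the range, this is absorbed by the negative terms. There are $O(K)$ other relevant steps at either end of the range. Together with the extra term in $\Psi_1$, they contribute $O(L_{t_0}^{-1/11})$. Therefore $W_k\le1+CL_{t_0}^{-1/11}$, and (17) completes the proof. □

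### F. Proof of Theorem 3

Take $t_0=\lfloor\sqrt{C_\epsilon}\rfloor m$. In this subsection $o(1)$ tends to zero as $C_\epsilon\to\infty$, uniformly in all other parameters. In particular $L_{t_0}\to\infty$ and $t_0\le K=o(N)$ for the anchor $t_0$.

Chi-square concentration and the usual net argument give the following, with probability at least $1-1/d$. First,
$$\|Ax\|^2=(1+o(1))N\|x\|^2 \tag{18}$$
for every combination $x$ of $s$ and at most $2t_0$ coordinate vectors. Second, $\chi_t^2\ge(1-o(1))N$ for $t\le t_0+K$.

*The first $t_0$ steps.* Here we use the standard greedy estimate, as in [7]. Let $s_*$ be a best $m$-term approximation of the original signal, and put $\bar\rho=\|A(s-s_*)\|=(1+o(1))\sqrt N\eta$. Theorem 1 gives $\rho_{12m}\le C\bar\rho$. If $t<t_0$, $\rho_t>\bar\rho$ and $x=s_*-\hat s_t$, then
$$|z_{t+1}|\rho_t\sqrt m\,\|x\|\ge\langle r_t,Ax\rangle=\tfrac12\big(\rho_t^2-\bar\rho^2+\|Ax\|^2\big)\ge\|Ax\|\sqrt{\rho_t^2-\bar\rho^2}.$$
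So $\rho_t^2-\rho_{t+1}^2\ge(\rho_t^2-\bar\rho^2)/(4m)$. Since $t_0/m\to\infty$, the error $h_0=s-\hat s_{t_0}$ satisfies
$$\|h_0\|^2=(1+o(1))\rho_{t_0}^2/N\le(1+o(1))\eta^2.$$

*Upper bound.* Let $y=\sum_{l>t_0}\xi_lf_l$. By (4) and the normal equations on $\Lambda_{t_0}$,
$$h=\alpha_{t_0}h_0+y-A_{\Lambda_{t_0}}^\dagger Ay,\qquad y\perp h_0,$$
where $\dagger$ denotes the pseudo-inverse.

For each cell $Q$ in the window of $t_0$, we have $\|\Xi_{(0,t_0],Q}\|=o(\sqrt N)$. For light columns this is Lemma 2(ii). For heavy columns, note that $q_1,\dots,q_{t_0}\in V_{t_0}$, and use Lemma 1(b) with $I=[0,t_0]$, as in the proof of Lemma 2(i). The later cells are negligible by (P$_3$) and the remark after (11). So the last term of $h$ has norm $o(\eta)$.

The later cells are also negligible in $\|y\|$. In the window, $\kappa_t^2\le\chi_t^{-2}\le(1+o(1))/N$. Moreover,
$$\sum_{t>t_0}\rho_{t-1}^2\theta_t^2=\rho_{t_0}^2,\qquad\sum_{t>t_0}\rho_{t-1}^2\gamma_t^2=o(\rho_{t_0}^2),$$
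the latter by (12) and Proposition 4. Then (5) gives $\|y\|^2\le(1+o(1))\rho_{t_0}^2/N$. Hence $\|h\|^2\le(2+o(1))\eta^2$. Subtracting $\nu^2$ proves the upper bound.

*Lower bound.* Take $t_*=N$. By the extra hypothesis,
$$(1-o(1))\eta^2\le S_N^2\le S_{t_0}^2\le\|h_0\|^2\le(1+o(1))\eta^2.$$
So the entries of $s$ selected after $t_0$ have norm $o(\eta)$. For $t\ge t_0$, the vector $h^t-s^t$ is supported on those entries and has norm $O(\eta)$. Therefore $\alpha_t=\langle h^t,s^t\rangle/S_t^2=1+o(1)$. Also $\kappa_t^2\ge(1-o(1))/N$, since $R_t\le\|a_{\lambda_t}\|$. Now (5) gives $\|y\|^2\ge(1-o(1))\eta^2$, and
$$\|h\|^2\ge\alpha_{t_0}^2S_{t_0}^2+\|y\|^2\ge(2-o(1))\eta^2.$$
This proves Theorem 3. □

### G. Proof of Theorem 2

By Theorem 3, we only need to consider $2N\le d\le C_{1/2}N$. Take $t_0=N-\lfloor cN\rfloor$, with $c$ small enough that $L_{t_0}\ge L_*$. With failure probability $e^{-cN}$, we have $\|A\|\le C\sqrt N$, and every $t_0$ columns have smallest singular value at least $c\sqrt N$. Indeed, for a fixed unit vector, $\mathbb P(\|Ax\|\le C\delta\sqrt N)\le(C\delta)^N$. The $\delta$-nets for all these column sets have at most $2^d(3/\delta)^{t_0}$ points in total, so a small constant $\delta$ suffices.

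Theorem 1 and the constant-factor version of (18), for $13m$ coordinates, give $S_t+\rho_t/\sqrt N\le C\eta$ for $t\ge12m$. Let $t_*\ge12m$ and $t=\min(t_0,t_*)$. By (4), (11) and Proposition 4, $\|h^t\|\le C\eta$. Finally, $h_{\Lambda_t}=-A_{\Lambda_t}^\dagger Ah^t$, so $\|h\|\le C\eta$. This proves Theorem 2. □

## V. Discussions

OMP$_\infty$ was introduced to free OMP from knowledge of the sparsity. Theorem 2 shows that, like BP, it needs neither the sparsity nor the noise level, even for signals that are not sparse.

Theorem 3 gives the cost of not stopping. Asymptotically, the additional iterations add at most the unexplained energy $\sigma_m^2+\nu^2$ to the squared error. It also separates the two algorithms. For sufficiently sparse signals and $CN\ln^2N\le d\le\exp(cN^{1/5})$, the squared error of BP is asymptotic to $\nu^2/\ln\frac dN$ [13], whereas that of OMP$_\infty$ is asymptotic to $\nu^2$. In the terminology of [14], BP overfits benignly and OMP$_\infty$ overfits in a tempered way.

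Our results concern Gaussian matrices, white Gaussian noise, and a signal fixed before the matrix is drawn. The constants are large and have not been optimized. The proof uses Gaussianity in Proposition 2 and Lemma 3, so it does not cover Bernoulli measurements.

## Appendix

### A. Proof of Proposition 3

Each event used at time $t$ fails with probability at most $Ce^{-cn_t}$, and these probabilities sum to $O(d^{-c})$. We may assume that the singular values of $[a_1,\dots,a_d]$ lie in $[\sqrt d/5,3\sqrt d]$ and that $\chi_t^2\le2n_t$. Then $|z_t|\ge1/5$, so $\theta_t^2\ge c/n_t$. It follows that $\rho_t/\rho_i\le(n_t/n_i)^{c}$ for $i\le t$.

*A uniform correlation bound.* Let $U$ be a $p\times p'$ standard Gaussian matrix with $\ell=\ln(p'/p)$ large. For a fixed unit vector $w$, the number of columns with $|\langle U_j,w\rangle|\ge\sqrt{2\ell}-1$ is binomial, with mean at least $pe^{\sqrt\ell}$. It is at least $p$, except with probability $\exp(-pe^{\sqrt\ell}/8)$. A $1/\ell$-net of the sphere has at most $(3\ell)^p$ points, and all $p\times p$ submatrices have norm at most $C\sqrt{p\ell}$ with high probability. Approximating in $\ell_2$ on those $p$ columns gives, with probability at least $1-e^{-p}$,
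$$\|U^Tw\|_\infty\ge\sqrt{2\ell}-2\quad\text{for every unit } w.$$

*(P$_1$).* We may assume that $L_t$ is large. Let $i$ be the last time with $n_i\ge n_tL_t^{1/c}$, so that $\rho_t/\rho_i\le1/L_t$. If there is none, apply the preceding bound directly to $[a_1,\dots,a_d]$.

Otherwise, take the $\lceil d/4\rceil$ indices in $\{1,\dots,d\}\setminus\Lambda_i$ with the smallest values of $\langle u_i,a_j\rangle^2+ds_j^2/S_i^2$. These values are at most $40$. By Proposition 2, the projection of $a_j$ onto $V_i^\perp$ can be written as $U(\mathbf 1_j-s_js^i/S_i^2)$, with $U$ standard Gaussian given $\mathcal F_i$. On these indices it equals $U_j+O(1)$ with high probability. Now
$$u_t=(\rho_t/\rho_i)\,u_i+\sqrt{1-\rho_t^2/\rho_i^2}\;w$$
for a unit vector $w\in V_i^\perp$. The uniform bound applies with $\ell\ge L_t-C\ln L_t$, and gives $|z_{t+1}|\ge\sqrt{2L_t}-C$.

*(P$_2$).* The first claim follows from $\theta_t^2\ge z_t^2/(z_t^2+2n_t)$. For the second, $\kappa_t\le\min(1/\chi_t,1/|z_t|)$. If $N-t\ge n_t/2$, then $\chi_t^2\ge n_t/4$ with high probability. Otherwise $L_t\ge cn_t$, so $z_t^2\ge cn_t$.

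*(P$_3$).* Let $\mathcal U_t$ be the supremum of the left side over unit vectors $x$. A union bound over index sets gives $\mathcal U_0\le C\sqrt{n_0L_0}$. The sets of admissible vectors decrease with $t$, so this suffices if $n_t\ge n_0/2$ or $L_t\le C$.

Otherwise choose $i$ with $n_i=2n_t$. Given $\mathcal F_i$, the same union bound controls the projections of $A$ and $G$ onto $V_i^\perp$. Since $\|P_tu_i\|=\rho_t/\rho_i\le1/4$ by (P$_2$),
$$\mathcal U_t\le\tfrac14\,\mathcal U_i+C\sqrt{n_tL_t}.$$
Induction completes the proof. □

### B. Proof of Lemma 1

We use $\ln\binom pk\le k\ln(ep/k_0)+k_0$, with $k_0=nL^{-40}$. This gives
$$\ln\binom{\lfloor3M\rfloor}k\le Ck\ln L+\Gamma,\qquad\ln\binom dk\le k(L+C\ln L)+\Gamma,\qquad\ln n\le C\Gamma. \tag{19}$$
Since $\sqrt{\ln d}\le\sqrt L+\ln n$, a failure probability $e^{-C\Gamma}$ is at most $n^{-2}e^{-\sqrt{\ln d}}$. This can be summed over the anchors. It therefore suffices to prove exponential moment bounds for fixed sets and times, given $\mathcal F_i$, and to take union bounds using (19).

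*(a).* Write $Z(t)=(\rho_t/\rho_i)Z(i)+Z'(t)$, omitting the first term if $i=-1$. By (P$_3$), the projection of the first term onto $E$ has norm at most $\sqrt nL^{-199}$ in the window. Let $x_t$ be the projection of $Z'(t)$ onto a fixed $k$-dimensional space. For $0<\beta<1/2$, (7) and Proposition 2 give
$$\mathbb E\big[e^{\beta\|x_t\|^2}\,\big|\,\mathcal F_{t-1},\theta_t\big]=(1-2\beta\theta_t^2)^{-k/2}\exp\frac{\beta(1-\theta_t^2)\|x_{t-1}\|^2}{1-2\beta\theta_t^2}.$$
Put $\pi_t=(1-2\beta)\theta_t^2/(1-2\beta\theta_t^2)\in[0,1]$. The logarithm of the right side is at most
$$(1-\pi_t)\,\beta\|x_{t-1}\|^2+\pi_t\,\frac{\beta k}{1-2\beta}.$$
By convexity and induction,
$$\mathbb E\,e^{\beta\|x_t\|^2}\le Cn\,e^{\beta k/(1-2\beta)}. \tag{20}$$
Taking $\beta=1/4$ proves (a).

*(b).* The projection $\Pi_t$ is known before $g_t$ is revealed. For a fixed unit vector $x$, successive conditioning gives $\mathbb E\exp\big(\frac14\sum_{t\in I}\langle g_t,\Pi_tx\rangle^2\big)\le2^{|I|/2}$. Apply this on a $\frac12$-net of the unit sphere of $E$, and take a union bound over $I$, $J_1$ and $J_2$.

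*(c).* By (7), the process $\frac{\rho_t}{\rho_{t'}}Z(t')-Z(t)$ has Gaussian increments whose variances are determined in advance. It can be realized as a standard Brownian motion, independent of $\mathcal F_t$, sampled at the times $e^{\tau_{t'}-\tau_t}-1\le2\delta$. Its coordinates in the stated basis are independent. By the reflection principle, the squared maximum of each, divided by $\delta$, has a bounded exponential moment. It suffices to take the union bound over dyadic $\delta$.

*(d).* Let $\mathcal N$ be the sum of the two largest squared singular values of the block with rows $g_{t+1},\dots,g_{t+k}$ and columns $J_2$. The left side of (d) is at most $\|Z_{J_2}(t)\|^2+\mathcal N$. Given $\mathcal F_t$, the block is standard Gaussian, and $\sqrt{\mathcal N}$ is $1$-Lipschitz with mean at most $3\sqrt k$. Take $\beta=(1-L^{-1/4})/2$. Gaussian concentration and (20) give
$$\mathbb E\exp\big(\beta(\|Z'_{J_2}(t)\|^2+\mathcal N)\big)\le Cn\,e^{CkL^{1/4}}.$$
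The union bound yields (d) with $Z'$ in place of $Z$. To restore the omitted term, use $(x+y)^2\le(1+L^{-1/4})x^2+2L^{1/4}y^2$.

*(e).* The coefficients $s_{\min}/s_j$ are $\mathcal F_i$-measurable and at most $1$ in magnitude. By Proposition 2, the component of the sum in $V_i^\perp$ has norm at most $C\sqrt{nM}=CML^{-50}$ with high probability. Splitting $\mathcal R$ into sets of size at most $n$ and using (P$_3$) bounds its component along $u_i$ by $CM\sqrt L$. The projection $P_t$ multiplies this component by at most $L^{-200}$. □
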